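# Mixtures of Experts Provably Route Latent Clusters That No Efficient Algorithm Can Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of experts (MoE) relies on a router to decide which of its specialized predictors should handle an input. Training guarantees for data with latent clusters have required the clusters to be few or far apart. We study $C$ Gaussian clusters in $\mathbb R^d$ with identity covariance and arbitrary means and weights, and we ask for running time polynomial in both $C$ and $d$.

We first prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm can fit this model in its own parametrization, however many extra experts it uses. In particular, mixtures of identity-covariance Gaussians cannot be properly learned in polynomial time.

We then prove that the router can nevertheless be learned. From unlabeled inputs, a polynomial-time algorithm finds $C$ gates whose span approximately contains every posterior cluster probability. With $J$ linear parameters per expert and $n$ labels, the resulting MoE comes within $O(CJ/n)$ of the best MoE that is given the true router.

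## 1 Introduction

A mixture of experts (Jacobs et al., 1991) combines several predictors through an input-dependent router, and it is now a standard component of large models (Shazeer et al., 2017). The usual explanation of its success is that data fall into latent clusters, each with a simple task, and that the router discovers them.

Kawata et al. (2025) made this explanation rigorous for nonlinear regression. Their inputs come from Gaussian clusters with identity covariance, and a four-phase algorithm learns the router and the experts. They assume a constant number of clusters, means of polylogarithmic length, and means orthogonal to the tasks. Candocia et al. (2026) allow many clusters with linear experts and train on the likelihood, but they need separation of order at least $\sqrt{Cd}$.

The architecture is meant for many experts, and many clusters tend to overlap. Below separation of order $\sqrt{\log C}$, polynomially many samples no longer determine the means (Regev and Vijayaraghavan, 2017). An analysis that first recovers the clusters must stop there. The prediction problem, however, remains well defined. We ask whether it can be solved efficiently with no assumption on the number or position of the clusters.

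**Contributions.** The answer depends on what the learner must output.

- *Fitting the clusters is intractable* (Theorem 4.2). Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm outputs a mixture of identity-covariance Gaussians, of any size, within $1/C$ of the input distribution. Hence polynomial-time guarantees for over-parameterized EM or likelihood ascent on this model cannot extend to arbitrary clusters.
- *Routing is tractable* (Theorems 4.4 and 4.5). The Bayes router can be learned up to a linear map, in polynomial time and without labels. The experts absorb the linear map. The number of labels needed is then of the same order as if the router were known.

**Notation.** $\varphi_\mu$ is the density of $\mathcal N(\mu,I)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ or Lebesgue $L^1$ norm. $\mathbb E_c$ is expectation given the cluster $c$. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant unless stated otherwise.

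## 2 Related Works

**Theory of mixtures of experts.** Chen et al. (2022) analyzed gradient training on clustered classification data, and Kawata et al. (2025) treated clustered single-index regression. Liao and Kyrillidis (2025) studied joint gradient flow with an orthonormal teacher. Candocia et al. (2026) proved global convergence of over-parameterized gradient EM for separated clusters. Ghosh et al. (2026) give statistical oracle inequalities for MoEs. Our concern is computation when there is no separation.

**Learning spherical Gaussian mixtures.** Liu and Li (2022) cluster in polynomial time at separation $\log^{1/2+\Omega(1)}C$, using implicitly represented moment tensors. Diakonikolas and Kane (2024) developed this method into a density estimator for means in a ball of radius $O(\sqrt{\log C})$. Gatmiry et al. (2024) localize around successively refined warm starts in quasi-polynomial time. Do and Dao (2026) report polynomial-time density estimation. Our Phase III also yields a density estimate, and we do not claim that consequence as new. The density is only the denominator of the router.

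Proper learning takes polynomial time for fixed $C$ and bounded means (He and Cheng, 2026). With extra components allowed, it takes quasi-polynomial time in general (Diakonikolas and Kane, 2020). The superpolynomial computational lower bounds of Diakonikolas et al. (2017) and Bruna et al. (2021) use non-spherical components. The hardness result of Tosh and Dasgupta (2018) uses worst-case data sets. To our knowledge, Theorem 4.2 is the first superpolynomial time lower bound for fitting the distribution of an identity-covariance mixture from its own samples.

**Representations from unlabeled data.** Castelli and Cover (1995) quantified the value of labels when the input mixture is known. Tosh et al. (2021) showed that contrastive learning on two views reveals the posterior to linear predictors, provided the contrastive loss can be minimized. We create the views from one sample by Gaussian splitting (Leiner et al., 2021), and we need no optimization oracle. Other borrowed tools are credited where they are used.

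## 3 Problem Setting and Preliminaries

### 3.1 Data Generation

**Assumption 3.1 (Teacher model).** A hidden cluster $c\in[C]$ is drawn with probability $w_c$, and then $x\sim\mathcal N(\mu_c,I_d)$. The weights and means are arbitrary and unknown. The label $y$ is square integrable, with $f_c^*(x)=\mathbb E[y\mid x,c]$.

The input density, the Bayes router and the regression function are
$$p=\sum_cw_c\varphi_{\mu_c},\qquad \pi_c=\frac{w_c\varphi_{\mu_c}}{p},\qquad F^*=\sum_c\pi_cf^*_c .$$
Zero weights are allowed, so the learner needs only an upper bound $C$.

### 3.2 Structure of the MoE

The *vanilla Gaussian-gated MoE* copies the teacher. It models $(x,y)$ by $\sum_m w'_m\varphi_{\mu'_m}(x)\,p'_m(y\mid x)$, with any number of experts. Its router is the softmax of the scores $\langle\mu'_m,x\rangle-|\mu'_m|^2/2+\log w'_m$.

Our student has $C$ experts on a given feature map $\psi:\mathbb R^d\to\mathbb R^J$:
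$$F_\theta(x)=\sum_{i=1}^Cg_i(x)\langle\theta_i,\psi(x)\rangle,\qquad g_i=G_i/\hat p .$$
Each of $G_i$ and $\hat p$ is a sum, over finitely many points $a$ called *anchors*, of $\varphi_a$ times a polynomial in $x-a$. The gates may be negative.

The polynomials are built from the outputs of a multiplicative recurrent network, which we call a *chain*. Let $h_l$ be the orthonormal Hermite polynomials. A chain of degree $T$ starts from $z_{0,0}=1$, with $z_{0,t}$ empty for $t>0$, and computes
$$z_{j,t}=W_{j,t}\,\big(h_l(x_j)\,z_{j-1,t-l}\big)_{l=0}^t,\qquad 1\le j\le d,\quad 0\le t\le T. \tag{1}$$
Each $W_{j,t}$ has at most $C$ rows, which are orthonormal. The outputs $(z_{d,t})_{t\le T}$ are therefore orthonormal in $L^2(\varphi_0)$.

### 3.3 Training Algorithm

From one input $x$ we form four *views* $u_i=x+2(\xi_i-\bar\xi)$, where $\xi_1,\dots,\xi_4$ are independent standard Gaussian vectors with average $\bar\xi$. Given $c$, the views are jointly Gaussian with $\mathrm{Cov}(u_i,u_j)=4\delta_{ij}I$. They are thus independent $\mathcal N(\mu_c,4I)$ vectors. Chains are trained layer by layer to maximize the correlation between views.

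> **Algorithm 1.**
>
> **Phase I: anchor search.** Add the input coordinates one at a time. After each addition, train a chain at every anchor, extract improved anchors from it, and discard those to which no fresh input is routed.
>
> **Phase II: numerators.** Train a chain at each final anchor. Keep the $C$ combinations of their outputs with the largest correlation between views. These define $G_1,\dots,G_C$.
>
> **Phase III: denominator.** Fit $\hat p$ by projected stochastic gradient ascent on a concave log-likelihood.
>
> **Phase IV: experts.** Fit $\theta$ by least squares on $n$ labeled samples, then shrink and clip the prediction.

Only Phase IV uses labels. For the upper bounds we count real arithmetic operations, with exponentials, Gaussian sampling and symmetric eigendecomposition available, and we assume $\psi$ can be evaluated efficiently. The lower bound is in the bit model, where the learner reads the binary digits of its samples.

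## 4 Main Results

We first show that the vanilla model cannot be fitted efficiently. We then show that Algorithm 1 succeeds on every instance.

### 4.1 Limitations of the Vanilla Gaussian-Gated MoE

#### 4.1.1 Main Theorem

**Assumption 4.1 (Randomized Exponential Time Hypothesis).** For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

**Theorem 4.2 (The clusters cannot be fitted).** Under Assumption 4.1, no algorithm does the following for every $C$ and every $p$ as in Assumption 3.1 with $d\le\log C$ and means in $[0,1]^d$. Given samples from $p$, it runs in time $\mathrm{poly}(C)$. With probability at least $2/3$, it outputs the weights and means of a mixture $p'=\sum_mw'_m\varphi_{\mu'_m}$, with any number of components, such that
$$\|p'-p\|_1\le 1/C .$$

**Corollary 4.3.** Under Assumption 4.1, no algorithm trains the vanilla Gaussian-gated MoE to Kullback–Leibler divergence $\epsilon$ in time $\mathrm{poly}(d,C,1/\epsilon)$ on all instances. This holds even when the labels are independent standard Gaussian noise.

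*Proof.* Take $\epsilon=1/(2C^2)$, pass to the marginal of $x$, and apply Pinsker's inequality. ∎

#### 4.1.2 Proof Sketch

We encode a satisfying assignment of a formula as $\ell$ random strings, with $N$ bits in total. Tests on pairs of strings certify the assignment. Yet the joint law of any $\ell/9$ strings can be computed without knowing the assignment.

We hide each string in a block of coordinates of a random mean. Gaussian noise damps an interaction among $t$ blocks exponentially in $t$. A learner with a limited number of samples therefore sees only interactions that we can simulate. For large $\ell$, accuracy $1/C$ still forces it to reproduce the interactions between pairs. A mean drawn from its output then passes every test.

Each coordinate stores many bits, so $d\ll N$. Moment matching then reduces the number of clusters to $2^{\beta N}$, for as small a $\beta$ as we like. Appendix B gives the proof.

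### 4.2 Learning with the MoE

#### 4.2.1 Main Theorem

**Theorem 4.4 (The router can be learned).** Let Assumption 3.1 hold and let $\epsilon\in(0,1)$. Phases I–III use $\mathrm{poly}(d,C,1/\epsilon)$ unlabeled samples and operations. They return $g:\mathbb R^d\to\mathbb R^C$, which can be evaluated within the same bound. With probability at least $1-\epsilon$, there is a matrix $A\in\mathbb R^{C\times C}$ such that
$$\mathbb P_{x\sim p}\big[\|\pi(x)-Ag(x)\|_1>\epsilon\big]\le\epsilon .$$

The algorithm does not find $A$. It does not need to, because $\sum_c(Ag)_cf_c=\sum_ig_i\sum_cA_{ci}f_c$.

**Theorem 4.5 (Oracle inequality).** Suppose in addition that $\mathbb E[y^2\mid x]\le Y^2$, and let $B\ge Y$. Algorithm 1 uses $n$ labeled samples and $\mathrm{poly}(d,C,J,n,B/Y)$ unlabeled samples and operations. Its predictor $\hat F$ satisfies
$$\mathbb E\|\hat F-F^*\|^2_{L^2(p)}\le\inf_{f_1,\dots,f_C}\Big\|\sum_c\pi_cf_c-F^*\Big\|^2_{L^2(p)}+\frac{5Y^2CJ}{n}.$$
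The infimum is over experts in the span of $\psi$ with $\mathbb E\max_cf_c(x)^2\le B^2$.

The order $CJ/n$ cannot be improved in general, even with a known router, since distant clusters give $C$ unrelated $J$-dimensional regressions.

**Corollary 4.6.**

1. If $y\in[0,1]$ is independent of $x$ given $c$, the excess risk is at most $5C/n$, in every dimension.
2. Fix $q\ge1$. Let $|\mu_c|\le\rho$, and let $y$ be $f_c^*(x)$ plus Gaussian noise of variance $O(1)$. Suppose each $f^*_c$ is a polynomial of degree at most $q$ with $\mathbb E_c[(f_c^*)^2]=O(1)$. For $n\ge2$, the excess risk is $O_q(Cd^q\log^q(n)/n)$, in time $(dCn(1+\rho))^{O(q)}$.

Part 2 covers the teachers of Kawata et al. (2025) with no separation and no restriction on $C$. It does not use their single-index structure, so its power of $d$ is larger than theirs.

#### 4.2.2 Proof Sketch

**Phase I (Exploration Stage).** Suppose $|\mu_c-a|^2$ is logarithmic in the parameters. Then $\varphi_{\mu_c}/\varphi_a$ is a product over coordinates with polynomially bounded norm. The correlation matrix between two views has rank at most $C$, so a narrow chain captures all such products. Random derivatives of the chain yield a point a constant factor closer to $\mu_c$. This gain pays for the next coordinate.

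**Phase II (Router Learning Stage).** We glue the local expansions into one linear estimator of $\varphi_{\mu_c}$. One view selects the anchor and another supplies the coefficients. A distant anchor is occasionally selected, and an ordinary truncated Hermite series then has too large an error. We control that error with a summation rule derived from a conformal map.

**Phase III (Normalization Stage).** The same chains approximate $\sqrt{\varphi_{\mu_c}/\varphi_a}$. Hence $p$ is close to a positive semidefinite quadratic form in their outputs, and maximum likelihood over such forms is a convex problem.

**Phase IV (Expert Learning Stage).** With the gates fixed, what remains is linear regression in dimension $CJ$. Appendix C gives the proofs.

## 5 Conclusion

For arbitrary identity-covariance Gaussian clusters, routing can be learned in polynomial time and at the label cost of a known router. Fitting the clusters cannot be done in polynomial time unless the randomized Exponential Time Hypothesis fails.

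**Implications and Future Directions.** Adding experts does not remove the obstacle to likelihood training, whereas changing the parametrization of the router does.

Both results have limits. Our algorithm is layerwise, its gates are not sparse, and its polynomial has a very large degree. We do not know whether end-to-end gradient descent achieves the same guarantee. The lower bound concerns identity-covariance fits at accuracy $1/C$. It leaves open constant accuracy, and linear softmax routers trained only for prediction.

## A Preliminaries

### A.1 Hermite Polynomials

Let $\mathcal H_t\subset L^2(\varphi_0)$ be the span of the orthonormal Hermite polynomials $h_\alpha$ with $|\alpha|=t$. Unmarked norms and inner products of functions are those of $L^2(\varphi_0)$. Put $\Psi_{t,\mu}=\sum_{|\alpha|=t}\mu^\alpha h_\alpha/\sqrt{\alpha!}$. Then
$$e^{z\langle\mu,x\rangle-z^2|\mu|^2/2}=\sum_tz^t\Psi_{t,\mu}(x),\qquad\Psi_{t,\mu}(x)=\frac{|\mu|^t}{\sqrt{t!}}\,h_t\big(\langle\mu/|\mu|,x\rangle\big).$$
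At $z=1$ the series equals $\varphi_\mu/\varphi_0$. In particular, $\mathbb E_{\mathcal N(\mu,I)}H=\langle H,\Psi_{t,\mu}\rangle$ for $H\in\mathcal H_t$.

**Lemma A.1.** For a unit vector $H\in\mathcal H_t$ and $\kappa\in(0,1]$,
$$\mathbb E_{\mathcal N(\mu,I)}H^2\le\sum_{r\le t}\binom tr\frac{|\mu|^{2r}}{r!}\le(2/\kappa)^te^{\kappa|\mu|^2}.$$

*Proof.* We have $H(\cdot+\mu)=\sum_r\partial_\mu^rH/r!$, and the terms lie in the orthogonal spaces $\mathcal H_{t-r}$. Iterating $\mathbb E|\nabla H|^2=t\|H\|^2$ gives $\|\partial^r_\mu H\|^2\le|\mu|^{2r}t!/(t-r)!$. For the second inequality use $|\mu|^{2r}/r!\le\kappa^{-r}e^{\kappa|\mu|^2}$. ∎

For an anchor $a$ and a unit $H\in\mathcal H_t$, define $H^\sharp(u)=2^tH((u-a)/2)$. A view $u$ then satisfies
$$\mathbb E_cH^\sharp(u)=\langle H,\Psi_{t,\mu_c-a}\rangle,\qquad\mathbb E_cH^\sharp(u)^2\le256^te^{|\mu_c-a|^2/128}, \tag{2}$$
where we took $\kappa=1/32$.

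**Lemma A.2 (Summation rule).** Let $\zeta=\tanh(4\pi)<1$. For each $T$ one can compute $\gamma_0,\dots,\gamma_T\in[0,1]$ such that, for every $\mu$,
$$\Big\|\varphi_0\sum_{t\le T}\gamma_t\Psi_{t,\mu}-\varphi_\mu\Big\|_1\le\frac{\zeta^T}{1-\zeta}\,e^{|\mu|^2/512}.$$

*Proof.* The map $z(\omega)=\operatorname{artanh}(\omega)/(4\pi)$ sends the open unit disc into the strip $|\operatorname{Im}z|<1/16$. It has nonnegative Taylor coefficients, with $z(0)=0$ and $z(\zeta)=1$. Expand
$$e^{z(\omega)\langle\mu,x\rangle-z(\omega)^2|\mu|^2/2}=\sum_jb_j(x)\omega^j.$$
The $L^1(\varphi_0)$ norm of the left side is $e^{(\operatorname{Im}z)^2|\mu|^2/2}\le e^{|\mu|^2/512}$. By Cauchy's formula on circles of radius tending to $1$, each $b_j$ obeys the same bound.

Truncating at $j=T$ and setting $\omega=\zeta$ gives the stated error. The truncated sum is $\sum_{t\le T}\gamma_t\Psi_{t,\mu}$, where $\gamma_t=\sum_{j\le T}\zeta^j[\omega^j]z(\omega)^t$ lies between $0$ and $z(\zeta)^t=1$. ∎

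### A.2 Views and Routing

**Lemma A.3 (Correlation between views).** Let $Z,Z'$ be vectors that are independent and identically distributed given $c$. Let $\tau,\eta,\delta\in(0,1)$ and $K\ge1$. From $\mathrm{poly}(K,1/\tau,1/\eta,1/\delta)$ independent pairs one can compute a subspace $U$ of dimension at most $C$ with the following property. With probability $1-\delta$, we have $\operatorname{dist}(\mathbb E_cZ,U)\le\eta$ for every $c$ with $w_c\ge\tau$ and $\mathbb E_c|Z|^2\le K$. Nothing is assumed about the other clusters.

*Proof.* Let $\bar Z=Z\,\mathbf 1\{|Z|\le2K/\eta\}$ and $b_c=\mathbb E_c\bar Z$. For the clusters in question, $|b_c-\mathbb E_cZ|\le\eta/2$. The matrix
$$\Sigma=\mathbb E[\bar Z\bar Z'^\top]=\sum_cw_cb_cb_c^\top$$
is positive semidefinite of rank at most $C$. By Chebyshev's inequality in the Frobenius norm, its symmetrized empirical version $\hat\Sigma$ is within $\tau\eta^2/8$ of it with probability $1-\delta$.

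Let $U$ be spanned by the top $C$ eigenvectors of $\hat\Sigma$, or be the whole space if the dimension is smaller. The remaining eigenvalues are at most $\tau\eta^2/8$. So every unit $v\perp U$ has $w_c\langle v,b_c\rangle^2\le v^\top\Sigma v\le\tau\eta^2/4$. Hence $\operatorname{dist}(b_c,U)\le\eta/2$. ∎

**Lemma A.4 (Nearest-anchor routing).** Let $u\sim\mathcal N(\mu,\sigma^2I)$, $|a_0-\mu|\le r$ and $|a-\mu|=\rho\ge2r$. Then $\mathbb P[|u-a|\le|u-a_0|]\le e^{-\rho^2/(32\sigma^2)}$.

*Proof.* The event is a halfspace whose distance from $\mu$ is
$$\frac{\rho^2-|a_0-\mu|^2}{2|a-a_0|}\ge\frac{\rho-r}2\ge\frac\rho4.\qquad∎$$

## B Proof of Limitations of the Vanilla Gaussian-Gated MoE

Symbols introduced in this appendix are local to it. An instance of positive 1-in-3-SAT is a list of $m$ triples of Boolean variables. It is satisfied when exactly one variable of each triple is true.

Combine Assumption 4.1 with the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT (Schaefer, 1978). This gives $\delta>0$ such that positive 1-in-3-SAT has no randomized algorithm running in time $O(2^{\delta m})$. We will contradict this.

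### B.1 An Encoding That Hides the Assignment

The construction follows the zero-knowledge proofs of Ishai et al. (2007). It uses the codes of Chen and Cramer (2006) and batches permutations as in Damgård et al. (2010). Broadbent and Grilo (2020) used simulatable marginals in a related way to prove hardness of a consistency problem. We need the total length to be $O(m)$ with a constant independent of the number of strings, so we give the details.

Let $\mathbb F=\mathbb F_{121}$, and let $\circ$ be the entrywise product.

**Lemma B.1.** For infinitely many $k$, with $\ell=8k+1$, there are a subspace $\mathcal K\subset\mathbb F^\ell$ and a linear map $\operatorname{dec}:\mathbb F^\ell\to\mathbb F^k$ such that:

- (a) $\operatorname{dec}(u\circ v)=\operatorname{dec}(u)\circ\operatorname{dec}(v)$ for all $u,v\in\mathcal K$;
- (b) for $I\subset[\ell]$ with $|I|\le k$, the map $u\mapsto(\operatorname{dec}u,u|_I)$ sends $\mathcal K$ onto $\mathbb F^k\times\mathbb F^I$.

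*Proof.* There are curves over $\mathbb F$ of genus $k\to\infty$ with $(10-o(1))k$ rational points (Tsfasman et al., 1982). Choose $9k+2$ distinct rational points $P_\infty,P_1,\dots,P_\ell,Q_1,\dots,Q_k$. Let $\mathcal K$ consist of the values at $P_1,\dots,P_\ell$ of the functions in the Riemann–Roch space $L(4kP_\infty)$.

A function in $L(8kP_\infty)$ is determined by its values at these $\ell>8k$ points. Let $\operatorname{dec}$ return its values at $Q_1,\dots,Q_k$, and extend linearly to $\mathbb F^\ell$. This gives (a). The divisor $4kP_\infty-\sum_jQ_j-\sum_{i\in I}P_i$ has degree at least $2k$, so the Riemann–Roch theorem gives (b). ∎

**Lemma B.2.** There is an absolute constant $K_0$ such that the following holds for infinitely many fixed $\ell$ and all large $m$. An instance with $m$ triples determines a length $V\le K_0m/\ell$ and polynomial-time tests on strings $\sigma_1,\dots,\sigma_\ell\in\{0,1\}^V$. There is one test for each pair $(i,j)\in[\ell]^2$, and it reads only $\sigma_i$ and $\sigma_j$. Moreover:

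1. Strings that pass all tests yield a satisfying assignment in polynomial time.
2. If the instance is satisfiable, there is a random tuple $\sigma$ that always passes all tests. For $|I|\le\ell/9$, the law of $(\sigma_i)_{i\in I}$ can be tabulated from the instance alone in time $2^{O(|I|V)}\mathrm{poly}(m)$.

*Proof.* **Vector equations.** Let $R=\lceil m/k\rceil$. Take a table with rows $s_1,\dots,s_{3R}\in\mathbb F^k$, and give each triple three cells in one column. Since $\mathbb F$ has characteristic $11$, the instance is satisfiable exactly when the table can be filled so that:

- (i) $s_r\circ s_r=s_r$ for every $r$;
- (ii) the cells of each triple sum to $1$;
- (iii) consecutive occurrences of each variable have equal values.

Each condition in (ii) or (iii) equates an affine function of a column $j$ with an affine function of a column $j'$. For (ii) we take $j'=j$. Regard these conditions as the edges $(j,j')$ of a bipartite multigraph. Its maximum degree is at most $4R$, so by König's theorem it splits into $4R$ matchings. Complete each matching to a permutation $\Pi$ by adding conditions $0=0$. Each matching becomes one equation
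$$e_0+\sum_re_r\circ s_r=\Pi\Big(e'_0+\sum_re'_r\circ s_r\Big)$$
with known vectors $e_r,e'_r\in\mathbb F^k$.

**Encoded equations.** Represent $s_r$ by some $u_r\in\mathcal K$ with $\operatorname{dec}u_r=s_r$, and fix such representatives for the known vectors. Substitute the representatives into the two sides of an equation above, or of (i), leaving out $\Pi$. This gives vectors $v,v'\in\mathbb F^\ell$. By (a), the equation says that $(v_i,v'_i)_{i\le\ell}$ belongs to the subspace
$$\mathcal W=\{(v,v'):\operatorname{dec}v=\Pi\operatorname{dec}v'\}\subset(\mathbb F^2)^\ell .$$
The requirement $u_r\in\mathcal K$ has the same form, with $\mathcal W=\mathcal K\times\{0\}$.

We now have $10R$ requirements involving at most $k!+1$ different subspaces. In each of them, $(v_i,v'_i)$ depends only on the $i$th entries of the $u_r$. Group the requirements with the same $\mathcal W$ into batches of $k$, padding with zeros. A batch is a $k\times\ell$ array $W$ over $\mathbb F^2$ whose rows are required to lie in $\mathcal W$.

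**Strings and tests.** Attach to each batch an $\ell\times\ell$ array $X$ over $\mathbb F^2$. The string $\sigma_i$ contains the $i$th entry of every $u_r$, and the $i$th row and $i$th column of every $X$. This is at most $3R+4\ell(10R/k+k!+1)$ field elements. For large $m$ that is $O(m/\ell)$ bits, with an absolute constant. Test $(i,j)$ checks, for every batch, that:

- the row stored in $\sigma_i$ lies in $\mathcal W$;
- applying $\operatorname{dec}$ to the column stored in $\sigma_i$ gives the $i$th column of $W$, computed from $\sigma_i$;
- the row stored in $\sigma_i$ and the column stored in $\sigma_j$ agree on their common entry.

If all tests pass, the stored rows and columns come from a single array $X$. Each row of $W$ is then a linear combination of rows of $X$, so it lies in $\mathcal W$. Thus all requirements hold, which proves part 1.

**Simulation.** Fix a satisfying table. Choose each $u_r$ independently and uniformly in $\mathcal K$ subject to $\operatorname{dec}u_r=s_r$. Given these, choose each $X$ independently and uniformly in $\mathcal K\otimes\mathcal W$ subject to its columns decoding to $W$. All tests pass.

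Let $|I|\le\ell/9\le k$. By (b), the vectors $u_r|_I$ are independent and uniform. They determine the columns of $W$ indexed by $I$. We claim that, given all the $u_r$, the law of the rows and columns of $X$ indexed by $I$ depends only on those columns of $W$.

Let $W'$ have rows in $\mathcal W$ and agree with $W$ on those columns. By (b), choose $b_j\in\mathcal K$ that vanishes on $I$ and decodes to the $j$th unit vector. Adding $\sum_jb_j\otimes(W'_j-W_j)$, where $W_j$ is the $j$th row, is a bijection from the admissible arrays for $W$ to those for $W'$. It changes no row or column indexed by $I$. This proves the claim.

To tabulate the marginal, enumerate the values of the $u_r|_I$ and find a suitable $W'$ by linear algebra. The rest of $(\sigma_i)_{i\in I}$ is then uniform on an explicitly known affine space. ∎

### B.2 Embedding Strings in Means

Let $q\ge2^{12}$ be a power of two. By padding, and enlarging $K_0$, we may assume that $\log_2q$ divides $V$ and that $N:=\ell V$ lies in $[m,K_0m]$. Put
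$$D=\frac{4V}{\log_2q},\qquad\Gamma=\{0,1/q,\dots,(q-1)/q\}^D .$$
Identify $\Gamma$ with $\mathbb F_2^{4V}$, and draw a uniformly random affine map $\chi:\Gamma\to\mathbb F_2^V$. For $\sigma\in\mathbb F_2^V$ define
$$\bar P=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\varphi_\gamma,\qquad P_\sigma=\frac{2^V}{|\Gamma|}\sum_{\gamma:\,\chi(\gamma)=\sigma}\varphi_\gamma .$$
This is coset coding for a wiretap channel (Wyner, 1975).

**Lemma B.3 (Hiding).** With probability at least $1-2^{-V/2}$, every $P_\sigma$ is a probability density with $\|P_\sigma-\bar P\|_1\le2^{-V/2}$.

*Proof.* Use the Hilbert norm $\|f\|_*^2=\int f^2/\varphi_0\ge\|f\|_1^2$. Since $D\le V/3$, we have $\|\varphi_\gamma\|_*^2\le e^D\le2^{V/2}$. The values of $\chi$ are uniform and pairwise independent, so
$$\mathbb E\sum_\sigma\|P_\sigma-\bar P\|_*^2\le2^V\cdot\frac{2^V\,2^{V/2}}{|\Gamma|}=2^{-3V/2}.$$
Markov's inequality gives the distance bound. That bound forces every fibre of $\chi$ to be nonempty. The fibres then have equal size, so each $P_\sigma$ has mass one. ∎

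To read a mean, round each coordinate $u\in\mathbb R$ independently to $g\in\{0,1/q,\dots,(q-1)/q\}$ with probability
$$K_g(u)=\Big|\frac1q\sum_{l=0}^{q-1}e^{2\pi\mathrm il(u-g)}\Big|^2 .$$
These probabilities sum to one by Parseval's identity, and grid points are left unchanged.

**Lemma B.4 (Reading).** Let $\nu,\nu'$ be distributions of means, with mixture densities $p,p'$. For any event determined by at most $2D$ rounded coordinates, its probabilities under $\nu$ and $\nu'$ differ by at most $q^{2D}e^{4\pi^2q^2D}\|p-p'\|_1$.

*Proof.* The function $K_g$ has frequencies $2\pi l$ with $|l|<q$, and the absolute values of its Fourier coefficients sum to one. Multiply the $l$th coefficient by $e^{2\pi^2l^2}$ to obtain $\tilde K_g$. Then $|\tilde K_g|\le e^{2\pi^2q^2}$ and $\mathbb E_{x\sim\mathcal N(u,1)}\tilde K_g(x)=K_g(u)$.

The probability of a rounded pattern $(g_j)$ under $\nu$ is therefore $\int p(x)\prod_j\tilde K_{g_j}(x_j)\,dx$, and likewise for $\nu'$. Sum the differences over at most $q^{2D}$ patterns. ∎

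### B.3 Proof of Theorem 4.2

Suppose the learner runs in time $C^A$ for some $A\ge1$.

**Parameters.** Fix a small $\beta\in(0,1/9)$, and put
$$C=\lfloor2^{\beta N/(4A)}\rfloor,\qquad T=\lceil\beta N\rceil,\qquad d=\ell D=\frac{4N}{\log_2q}.$$
We have $\binom{T+d}d\le(e(1+T/d))^d$, and $d/N\to0$ as $q\to\infty$. So we can choose $q$, depending only on $A$ and $\beta$, such that for all large $N$,
$$d\le\log C,\qquad\binom{T+d}d\le C,\qquad2^{1-T}e^{2d}\le2^{-\beta N/2}. \tag{3}$$
Next choose a constant $\ell\ge1/\beta$ from Lemma B.2, so large that for all large $N$,
$$q^{2D}e^{4\pi^2q^2D}\le\sqrt C. \tag{4}$$
This is possible because $D=d/\ell$. Finally let $m\to\infty$. Assume that the instance is satisfiable and that the event of Lemma B.3 holds.

**The hard mixture.** Draw $\sigma$ from Lemma B.2. For each $i$, draw the $i$th block of a mean independently and uniformly from $\chi^{-1}(\sigma_i)$. This defines a distribution $\nu$ on $[0,1]^d$ with mixture density
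$$p=\mathbb E_\sigma\bigotimes_{i\le\ell}P_{\sigma_i}.$$

**It is close to a mixture of $C$ Gaussians.** By Carathéodory's theorem and (3), some distribution on at most $C$ points of the support of $\nu$ has the same moments up to degree $T$. Let $p^\circ$ be its mixture density. The Hermite expansions of $p/\varphi_0$ and $p^\circ/\varphi_0$ agree up to degree $T$, and all means have $|\mu|^2\le d$. Therefore
$$\|p-p^\circ\|_1\le2\Big(\sum_{t>T}\frac{d^t}{t!}\Big)^{1/2}\le2\big(4^{-T}e^{4d}\big)^{1/2}\le2^{-\beta N/2}.$$
The reduction does not need to compute $p^\circ$.

**It can be sampled without the assignment.** Write $P_{\sigma_i}=\bar P+(P_{\sigma_i}-\bar P)$, expand the product, and keep
$$\tilde p=\sum_{|I|\le\beta\ell}\mathbb E_\sigma\Big[\bigotimes_{i\in I}(P_{\sigma_i}-\bar P)\otimes\bigotimes_{i\notin I}\bar P\Big].$$
Lemma B.3 gives $\|p-\tilde p\|_1\le2^\ell2^{-\beta N/2}$. By Lemma B.2 and $V\le\beta N$, we can evaluate $\tilde p$ in time $2^{O(\beta N)}$. Also $0\le P_\sigma\le2^V\bar P$, so $|\tilde p|\le2^{\ell+\beta N}\bar P^{\otimes\ell}$.

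Rejection sampling from $\bar P^{\otimes\ell}$ thus samples the normalized positive part of $\tilde p$ in expected time $2^{O(\beta N)}$. This density is within $O_\ell(2^{-\beta N/2})$ of $p^\circ$ in $L^1$.

**Extracting the assignment.** Run the learner on the simulated samples. It uses at most $C^A\le2^{\beta N/4}$ of them, so their joint law is within $o(1)$ of that of samples from $p^\circ$. With probability $2/3-o(1)$, it returns a mixture $p'$ with $\|p'-p\|_1\le2/C$.

Draw a mean from the returned mixture, round it, and apply $\chi$ to each block. For a mean drawn from $\nu$, this procedure passes every test. Each test reads at most $2D$ coordinates. By Lemma B.4 and (4), some test fails with probability at most $2\ell^2/\sqrt C=o(1)$. Otherwise Lemma B.2 gives a satisfying assignment.

**Running time.** The learner reads and writes at most $C^A$ bits, so computing with enough digits costs another factor $2^{O(\beta N)}$. We impose a time limit and verify the assignment, so an unsatisfiable instance is never accepted. Two repetitions give success probability above $2/3$.

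The total time is $2^{O(\beta m)}$ with an absolute constant in the exponent, because $K_0$ does not depend on $q$ or $\ell$. A small enough $\beta$ contradicts Assumption 4.1. ∎

## C Proof of MoE Training

Set $\eta=\epsilon^4/400$, $\tau=\eta/C$ and $\delta=\epsilon/7$. Call $c$ *heavy* if $w_c\ge\tau$. The other clusters have total weight at most $\eta$. Every step uses fresh samples, and "polynomial" means $\mathrm{poly}(d,C,1/\epsilon)$.

### C.1 Training a Chain

The next lemma is a coordinatewise version of the iterated projections of Liu and Li (2022) and Diakonikolas and Kane (2024). Because of Lemma A.3, it needs no bound on distant means. Let $V_{j,t}\subset\mathcal H_t$ be the span of the entries of $z_{j,t}$ in (1), and put $V_t=V_{d,t}$.

**Lemma C.1.** Given $a,T,R,\eta',\delta'$, a chain can be trained with $\mathrm{poly}(d,C,2^T,e^{R^2},1/\tau,1/\eta',1/\delta')$ samples and operations. With probability $1-\delta'$, every heavy $c$ with $|\mu_c-a|\le R$ satisfies
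$$\sum_{t\le T}\operatorname{dist}(\Psi_{t,\mu_c-a},V_t)^2\le\eta'^2 .$$

*Proof.* The inputs to $W_{j,t}$ are an orthonormal basis of $U_{j,t}=\bigoplus_{l\le t}h_l(x_j)V_{j-1,t-l}$, which has dimension at most $C(T+1)$. For $t=0$ we keep the constant function. Otherwise let $Z$ and $Z'$ list the values $H^\sharp(u_1)$ and $H^\sharp(u_2)$ over this basis. Choose $V_{j,t}\subset U_{j,t}$ by Lemma A.3, with accuracy $\eta''$, failure probability $\delta'/(d(T+1))$, and $K=C(T+1)256^Te^{R^2}$.

Fix $c$ as in the statement and put $v=\mu_c-a$. Let $\Psi^j_t$ be $\Psi_{t,v}$ with the coordinates of $v$ after the $j$th set to zero. By (2), $\mathbb E_cZ$ is the coordinate vector of the projection of $\Psi^j_t$ onto $U_{j,t}$. That projection is therefore within $\eta''$ of $V_{j,t}$.

Put $E_j=\sum_{t\le T}\operatorname{dist}(\Psi_t^j,V_{j,t})^2$, so $E_0=0$. Since
$$\Psi^j_t=\sum_{l\le t}\frac{v_j^l}{\sqrt{l!}}\,h_l(x_j)\,\Psi^{j-1}_{t-l},$$
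we have $\sum_t\operatorname{dist}(\Psi^j_t,U_{j,t})^2\le e^{v_j^2}E_{j-1}$. By Pythagoras, $E_j\le e^{v_j^2}E_{j-1}+(T+1)\eta''^2$. Hence $E_d\le d(T+1)e^{R^2}\eta''^2$. Choose $\eta''$ to make this equal to $\eta'^2$. ∎

Each output of a chain is an entry of a matrix product $A_d(x_d)\cdots A_1(x_1)$ with polynomial entries. Its derivative in a direction $\xi$ has the same form with twice the width, using the blocks $\left(\begin{smallmatrix}A_j&\xi_jA_j'\\0&A_j\end{smallmatrix}\right)$. The Gaussian inner product of two such functions, with matrices $A_j$ and $\tilde A_j$, is an entry of the product of the matrices $\mathbb E[A_j\otimes\tilde A_j]$. So inner products of $O(\log 2C)$-fold derivatives can be computed exactly in polynomial time.

### C.2 Exploration Stage

The following lemma adapts the Gaussian reweighting of Barak et al. (2015) to chains. Put $\beta=10^{-3}$. Let $s=O(\log2C)$ be the least integer with $C(5/8)^{\beta s}\le\beta/16$.

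**Lemma C.2 (Extracting a direction).** Let $V\subset\mathcal H_{2s}$ have dimension at most $C$ and orthonormal basis $(H_b)$. Suppose a unit vector $\theta$ satisfies $\operatorname{dist}(h_{2s}(\langle\theta,\cdot\rangle),V)\le1/8$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_s$, and set
$$\mathcal D=\partial_{\xi_1}\cdots\partial_{\xi_s},\qquad\Gamma=\sum_b\mathbb E_{\varphi_0}\big[\nabla\mathcal DH_b\,(\nabla\mathcal DH_b)^\top\big].$$
With probability at least $25^{-s}/2$, a top unit eigenvector of $\Gamma$ is within $1/12$ of $\theta$ or $-\theta$.

*Proof.* Identify $\mathcal H_t$ isometrically with the symmetric tensors of order $t$, so that $h_t(\langle\theta,\cdot\rangle)$ becomes $\theta^{\otimes t}$. Let $v_b$ correspond to $H_b$. Up to positive constants, which we drop, $\mathcal D$ contracts the first $s$ slots with the $\xi_i$. Likewise, $\Gamma$ is the sum over $b$ of the $d\times d$ Gram matrices of $\mathcal Dv_b$ flattened along one slot.

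Let $Q=I-\theta\theta^\top$ and $\alpha_i=\langle\xi_i,\theta\rangle$. With probability at least $25^{-s}$, all $|\alpha_i|\ge2$. Condition on such values, and put $\Lambda=\prod_i\alpha_i^2$. Then
$$\mathbb E[\xi_i\xi_i^\top]\preceq\alpha_i^2(\theta\theta^\top+Q/4). \tag{5}$$

Decompose a symmetric unit tensor $v$ according to the set $S\subset[2s]$ of slots lying in $\theta^\perp$. The squared norms of the pieces define a law for $S$, which is uniform given $|S|$. Sampling without replacement is dominated in convex order by sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb E[4^{-|S\cap[s]|}\mid|S|]\le(5/8)^{|S|}$.

Let $P$ project tensors of order $s$ onto the pieces with more than $\beta s$ slots in $\theta^\perp$. By (5),
$$\mathbb E\|P\mathcal Dv\|^2\le\Lambda\,\mathbb E\big[4^{-|S\cap[s]|}\mathbf 1\{|S|>\beta s\}\big]\le\Lambda(5/8)^{\beta s}.$$
So $\sum_b\|P\mathcal Dv_b\|^2\le\beta\Lambda/4$ with probability at least $3/4$.

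Write the projection of $\theta^{\otimes2s}$ onto $V$ as $\theta^{\otimes2s}-e$, where $\|e\|\le1/8$. By (5) and Markov's inequality, $\|\mathcal De\|\le\sqrt\Lambda/2$ with probability at least $15/16$. The projection has norm at most one and $\|\mathcal D\theta^{\otimes2s}\|=\sqrt\Lambda$. Hence $\operatorname{tr}\Gamma=\sum_b\|\mathcal Dv_b\|^2\ge\Lambda/4$.

Both events hold with probability above $1/2$. Each $\mathcal Dv_b$ is symmetric, so applying $Q$ in one slot measures the average fraction of slots in $\theta^\perp$. It follows that
$$\operatorname{tr}(Q\Gamma)\le\beta\operatorname{tr}\Gamma+\sum_b\|P\mathcal Dv_b\|^2\le2\beta\operatorname{tr}\Gamma .$$
Normalize $\operatorname{tr}\Gamma=1$. Then $\theta^\top\Gamma\theta\ge1-2\beta$, and the second eigenvalue is at most $2\beta$. The angle $\phi$ between $\theta$ and the top eigenvector satisfies $1-2\beta\le\cos^2\phi+2\beta\sin^2\phi$. Up to sign, their squared distance is at most $2\sin^2\phi\le4\beta/(1-2\beta)<1/144$. ∎

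**Lemma C.3 (Anchors).** In polynomial time, with probability $1-4\delta$, Phase I returns a set $\mathcal A$ of at most $M=\lceil(2/\tau)\log(Cd/\delta)\rceil$ points. Every heavy mean is within a known distance $r$ of $\mathcal A$, where $r^2=O(\log(2Cd/\epsilon))$.

*Proof.* Define
$$M_1=\lceil2\cdot25^s\log(Cd/\delta)\rceil,\qquad M_2=7M^2M_1,\qquad\lambda^2=\max\{2s,\,8\log(2M_2)\}.$$
The first $j$ coordinates of $x$ again satisfy Assumption 3.1. We maintain at most $M$ points in $\mathbb R^j$ that cover the truncated heavy means within $r=2\lambda$. This is trivial for $j=0$. We pass from $j-1$ to $j$ in three steps.

*Extend.* Draw $M$ values of $x_j$, and append each to each current point. For a heavy $c$, one draw is within $1$ of $\mu_{c,j}$ with probability at least $\tau/2$. Except with probability $\delta/d$, the resulting list of at most $M^2$ points covers the heavy means within $3\lambda$.

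*Improve.* At each point $a$ of this list, apply Lemma C.1 with $T=2s$, $R=3\lambda$, $\eta'=1/8$ and $\delta'=\delta/(dM^2)$. Run the procedure of Lemma C.2 on $V_{2s}$ independently $M_1$ times. For each resulting direction $\hat\theta$, list the points $a+i\lambda\hat\theta$ for $i=-3,\dots,3$. This gives at most $M_2$ points.

Suppose $c$ is heavy and $|\mu_c-a|\le3\lambda$. If this distance is at most $\lambda$, the point with $i=0$ is within $\lambda$ of $\mu_c$. Otherwise
$$\|\Psi_{2s,\mu_c-a}\|\ge\frac{\lambda^{2s}}{\sqrt{(2s)!}}\ge1,$$
so Lemma C.2 applies to the direction of $\mu_c-a$. Except with probability $\delta/(Cd)$, some listed point is then within $3\lambda/12+\lambda/2\le\lambda$ of $\mu_c$.

*Discard.* Draw $M$ inputs, and keep only the nearest listed point to each. By Lemma A.4, an input from a heavy $c$ selects a point farther than $2\lambda$ from $\mu_c$ with probability at most $M_2e^{-\lambda^2/8}\le1/2$. So the invariant is restored, except with probability $\delta/d$.

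The failure probabilities sum to at most $4\delta$ over all $j$. Both $2^s$ and $e^{\lambda^2}$ are polynomial. ∎

### C.3 Router Learning Stage

Choose first $T$ and then $R\ge r$ so that
$$\frac{Me^{r^2/32}\zeta^T}{1-\zeta}\le\eta,\qquad e^{r^2}2^{-T}\le\frac{\eta^2}4,\qquad Me^{r^2/32}16^Te^{-R^2/256}\le\eta. \tag{6}$$
Both $T$ and $R^2$ can be taken $O(\log(2Cd/\epsilon))$. At each $a\in\mathcal A$, apply Lemma C.1 with $\eta'=\eta/2$ and $\delta'=\delta/M$. Let $H_a=(H_{a,t,i})_{t,i}$ be the outputs of the chain, and let $V_{a,t}$ be the span of those of degree $t$.

**Lemma C.4 (Numerators).** Suppose the preceding steps succeed. In polynomial time, with probability $1-\delta$, Phase II returns $G_1,\dots,G_C$ whose span is within $4\eta$ of $\varphi_{\mu_c}$ in $L^1$ for every heavy $c$.

*Proof.* Let $a(u)$ be the anchor nearest to $u$. Define a statistic $\Phi$ and a linear map $\mathcal L$ by
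$$\Phi(u_1,u_2)=\big(\mathbf 1\{a(u_1)=a\}\,H_a^\sharp(u_2)\big)_{a\in\mathcal A},$$
$$(\mathcal Lb)(x)=\sum_a\varphi_a(x)\sum_{t,i}\gamma_t\,b_{a,t,i}\,H_{a,t,i}(x-a),$$
with $\gamma_t$ from Lemma A.2. Orthonormality gives $\|\mathcal Lb\|_1\le\sqrt M|b|$.

Fix a heavy $c$. Let $\rho_a=|\mu_c-a|$ and $P_a=\mathbb P[a(u_1)=a\mid c]$. Lemma A.4 gives
$$P_a\le e^{r^2/32}e^{-\rho_a^2/128} \tag{7}$$
for $\rho_a\ge2r$, and the bound is trivial for smaller $\rho_a$. By (2) and the independence of the views,
$$\mathcal L\,\mathbb E_c\Phi=\sum_aP_a\,\varphi_a\sum_{t\le T}\gamma_t\big(\operatorname{Proj}_{V_{a,t}}\Psi_{t,\mu_c-a}\big)(\cdot-a).$$

We compare the function multiplying $P_a$ with $\varphi_{\mu_c}$. If $\rho_a\le R$, removing the projections changes it by at most $\eta/2$ in $L^1$. For any $a$, the change is at most
$$\Big(\sum_{t\le T}\frac{\rho_a^{2t}}{t!}\Big)^{1/2}\le16^Te^{\rho_a^2/512}.$$
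Once the projections are removed, Lemma A.2 applies. Using $\sum_aP_a=1$, then (7) and (6), we get
$$\|\mathcal L\,\mathbb E_c\Phi-\varphi_{\mu_c}\|_1\le\frac\eta2+Me^{r^2/32}\Big(16^Te^{-R^2/256}+\frac{\zeta^T}{1-\zeta}\Big)\le3\eta .$$

By (2) and (7), $\mathbb E_c|\Phi|^2\le MC(T+1)256^Te^{r^2/32}$, which is polynomial. Apply Lemma A.3 to $\Phi(u_1,u_2)$ and $\Phi(u_3,u_4)$ with accuracy $\eta/\sqrt M$. Let the $G_i$ be the images under $\mathcal L$ of a basis of the resulting subspace, padded with zeros. This adds at most $\eta$ to the error. ∎

### C.4 Normalization Stage

We use a positive semidefinite model in the sense of Marteau-Ferey et al. (2020).

**Lemma C.5 (Denominator).** Suppose the preceding steps succeed. In polynomial time, with probability $1-\delta$, Phase III returns a positive density $\hat p$ with $\|\hat p-p\|_1\le7\sqrt\eta$.

*Proof.* Let $Z(x)$ be the block diagonal matrix with blocks $\varphi_a(x)H_a(x-a)H_a(x-a)^\top$, and let $N$ be its size. Then $\int Z=I$. Also $\operatorname{tr}Z>0$, because each chain contains the constant function. Define
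$$\mathcal S=\{S:S\succeq(\eta/N)I,\ \operatorname{tr}S=1\},\qquad p_S=\langle S,Z\rangle,\qquad\Lambda=N/\eta .$$
For $S\in\mathcal S$, the function $p_S$ is a density with $\operatorname{tr}Z/\Lambda\le p_S\le\operatorname{tr}Z$.

*Approximation.* Let $c$ be heavy, take an anchor $a$ within $r$ of $\mu_c$, and put $v=\mu_c-a$. The function
$$\sqrt{\varphi_v/\varphi_0}=e^{-|v|^2/8}\sum_t2^{-t}\Psi_{t,v}$$
has norm one. Its part of degree above $T$ has squared norm at most $e^{r^2}2^{-T}\le\eta^2/4$. By Lemma C.1, the function is within $\eta$ of the span of $H_a$. It is therefore within $2\eta$ of $\langle b,H_a\rangle$ for some unit vector $b$. By Cauchy–Schwarz, the density $\varphi_a\langle b,H_a(\cdot-a)\rangle^2$ is within $4\eta$ of $\varphi_{\mu_c}$.

Average the matrices $bb^\top$ with weights $w_c$, using any unit $b$ for clusters that are not heavy. Then mix with $I/N$ at weight $\eta$. This gives $S^*\in\mathcal S$ with $\|p_{S^*}-p\|_1\le8\eta$.

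*Optimization.* The function $S\mapsto\mathbb E_p\log(p_S/\operatorname{tr}Z)$ is concave. Its stochastic gradient $Z/p_S$ has Frobenius norm at most $\Lambda$, and $\mathcal S$ has diameter at most $2$. Averaged projected stochastic gradient ascent thus has expected optimality gap at most $2\Lambda/\sqrt k$ after $k$ steps. Put $\alpha=\eta/(2\Lambda^2)$. By Markov's inequality, polynomially many steps give $\hat S$ with gap at most $\alpha^2\Lambda^2$, with probability $1-\delta$. Let $\hat p=p_{\hat S}$.

*Error.* The variable $X=p_{S^*}/\hat p-1$ lies in $[-1,\Lambda]$. Compare $\hat S$ with $(1-\alpha)\hat S+\alpha S^*$, and use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$:
$$\alpha^2\Lambda^2\ge\mathbb E_p\log(1+\alpha X)\ge\alpha\,\mathbb E_pX-\alpha^2\Lambda^2 .$$
Hence $\int p\,p_{S^*}/\hat p\le1+\eta$. The function $f=\min(p,p_{S^*})$ has mass at least $1-4\eta$, so
$$\|f-\hat p\|_1^2\le\int\frac{(f-\hat p)^2}{\hat p}\le(1+\eta)-2(1-4\eta)+1=9\eta .$$
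Adding $\|p-f\|_1\le4\eta$ finishes the proof. ∎

*Proof of Theorem 4.4.* All steps succeed with probability at least $1-7\delta=1-\epsilon$. For heavy $c$, choose row $c$ of $A$ so that $\|(AG)_c-w_c\varphi_{\mu_c}\|_1\le4\eta w_c$. Let the other rows be zero. With $g=G/\hat p$,
$$\int\hat p\,\|\pi-Ag\|_1\le\|\hat p-p\|_1+\sum_c\|w_c\varphi_{\mu_c}-(AG)_c\|_1\le7\sqrt\eta+5\eta\le12\sqrt\eta .$$
Apply Markov's inequality under $\hat p$, and then change the measure to $p$. The probability in the theorem is at most $12\sqrt\eta/\epsilon+7\sqrt\eta\le\epsilon$. ∎

### C.5 Expert Learning Stage

We use the predictor of Forster and Warmuth (2002) on the $CJ$ features $g\otimes\psi$. Given a test input, append it to the training set with label zero and fit least squares. Let $h$ be its leverage, which is its diagonal entry in the projection matrix of this fit. Multiply its fitted value by $1-h$, and clip the result to $[-Y,Y]$. This defines $\hat F$.

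*Proof of Theorem 4.5.* First fix $g$, and consider any distribution of inputs with the given conditional law of $y$. Take $n+1$ independent labeled points, with least-squares fitted values $\hat y_i$ and leverages $h_i\in[0,1]$. Note that $\sum_ih_i\le CJ$.

Before clipping, the prediction at point $i$ from the other $n$ points is $\tilde y_i=(1-h_i)(\hat y_i-h_iy_i)$. By convexity,
$$(y_i-\tilde y_i)^2=\big((1-h_i)(y_i-\hat y_i)+h_i(2-h_i)y_i\big)^2\le(y_i-\hat y_i)^2+4h_iy_i^2 .$$
Average over $i$ and take expectations. The points are exchangeable, the $h_i$ depend only on the inputs, and $\hat y$ minimizes the training loss. Clipping cannot increase the distance to $F^*$, since $|F^*|\le Y$. Subtracting the noise variance gives
$$\mathbb E(\hat F-F^*)^2\le\inf_\theta\mathbb E(F_\theta-F^*)^2+\frac{4Y^2CJ}{n+1}. \tag{8}$$

Now run Phases I–III with $\epsilon=Y^2/(7B^2n(n+2))$. On their success, let $\mathcal G=\{x:\|\pi(x)-Ag(x)\|_1\le\epsilon\}$. Except with probability $(n+2)\epsilon$, they succeed and all $n+1$ inputs lie in $\mathcal G$. The exceptional event contributes at most $4Y^2(n+2)\epsilon$ to the risk.

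Fix admissible experts $f_c$, and put $\Delta=\|\sum_c\pi_cf_c-F^*\|_{L^2(p)}$. We may assume $\Delta\le Y$, since zero experts are admissible. The function $\sum_c(Ag)_cf_c$ equals $F_\theta$ for some $\theta$, and
$$\mathbb E\big[\mathbf 1_{\mathcal G}(F_\theta-F^*)^2\big]\le(\Delta+\epsilon B)^2\le\Delta^2+3\epsilon B^2 .$$
Apply (8) to inputs conditioned on $\mathcal G$. Multiply by the probability that all $n+1$ inputs lie in $\mathcal G$, which is at most $\mathbb P[\mathcal G]$. The total risk is at most
$$\Delta^2+\frac{4Y^2CJ}{n+1}+3\epsilon B^2+4Y^2(n+2)\epsilon\le\Delta^2+\frac{5Y^2CJ}n.\qquad∎$$

*Proof of Corollary 4.6.* For part 1, take $\psi=1$ and $B=Y=1$.

For part 2, let $\psi$ list the $O_q(d^q)$ monomials of degree at most $q$. Gaussian hypercontractivity gives $\mathbb P[|y|>t]\le O_q(1)e^{-\Omega_q(t^{2/q})}$. So clipping the labels at a suitable $Y=\Theta_q(\log^{q/2}n)$ changes the regression function by at most $n^{-1/2}$ in $L^2(p)$.

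Expand $f_c^*$ in Hermite polynomials around $\mu_c$, and use the first bound of Lemma A.1 with shifts of length at most $2\rho$. This gives $\mathbb E\max_cf_c^*(x)^2=O_q(C(1+\rho)^{2q})$. Apply Theorem 4.5 to the clipped labels, with $f_c=f_c^*$. ∎
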